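# The Noisy Parity Barrier Returns: Learning from Glauber Dynamics with Hidden Spins

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gaitonde, Moitra, and Mossel showed that a bounded-degree Markov random field (MRF) of any constant order can be learned from its Glauber dynamics in time $\widetilde O(n^2)$, although learning from independent samples is as hard as sparse parity with noise. Their algorithm examines two sites at a time. It recovers the graph induced on the observed sites even when other sites are hidden.

We show that the parity barrier returns when the learner must also find dependencies that pass through hidden sites. For every $r$, we construct a rapidly mixing MRF, with hard constraints on its hidden spins, in which any $r-1$ observed trajectories are exactly independent but some $r$ of them are not. The observed continuous-time process can be simulated exactly, in linear time, from samples of an $r$-sparse noisy parity. If the constraints are softened to width $\lambda$, a trajectory of length $O(\log n)$ still identifies the dependent sites, uniformly in $\lambda$. Yet finding them with probability $1-1/n$ remains as hard as noisy parity up to length $\Theta(e^{2\lambda}\log n)$. We also show that at order three, and at any temperature, the observed process need not determine which sites share a hidden neighbor.

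## 1 Introduction

A Markov random field is a distribution $\mu(x)\propto\exp(\psi(x))$ on spins in $\{-1,1\}$, where $\psi$ is a multilinear polynomial. Its *order* is the degree $k$ of $\psi$. The known algorithms for learning $\mu$ from independent samples take time $n^{\Theta(k)}$. This is believed to be necessary, because one monomial can encode an instance of sparse parity with noise (SPN) [KM17].

Gaitonde, Moitra, and Mossel [GMM24], henceforth GMM, found that the obstacle disappears when one watches the Glauber dynamics of $\mu$. An interaction of any order leaves a trace in the joint trajectory of each *pair* of its sites, so a search over pairs replaces the search over $k$-tuples. Their test for a pair uses no other site. Consequently, it finds every edge between observed sites even when the rest of the system is hidden [GMM24, Section 4.4].

It is natural to hope that this can be extended to interactions mediated by hidden sites. There is some evidence in favor. The dynamics are reversible, and reversibility forces every dependence in the equilibrium law of the observed spins to show up in some pair of trajectories (Proposition 6.1). A parity planted in that law, as in the standard hardness constructions, is therefore never hidden from all pairs. We show that the hope nonetheless fails:

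> *Hidden spins can plant a noisy parity in the time correlations of Glauber dynamics, while leaving no trace in the equilibrium law of the observed spins or in the trajectory of any smaller set of sites.*

### 1.1 Our Results

We use the observation model of GMM. Every site is updated at the rings of a unit-rate Poisson clock. The *record* of an observed site consists of its value at all times and all of its update times. The dynamics start at equilibrium.

**Theorem 1.1** (Corollary 4.4 and Lemmas 4.5 and 5.1, informal). *For every $r\ge3$ there is an MRF with $r$ observed spins and finitely many hidden spins, subject to hard constraints, whose Glauber dynamics are irreducible and have the following property. Any $r-1$ of the observed records are independent, but the $r$ records together are not.*

Now place this MRF on an unknown set $S$ of $r$ among $n$ observed sites. Give every other observed site its own hidden component, chosen so that all records have the same marginal law. Then no statistic of fewer than $r$ records has a law that depends on $S$. Our main result turns this into a lower bound against all algorithms, and extends it to the $(k,d,\alpha,\lambda)$-MRFs of GMM. Here $d$ is the graph degree, $\alpha$ is the minimum interaction strength, and $\lambda$ is the width. The value $\lambda=\infty$ stands for hard constraints.

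**Theorem 1.2** (Theorem 5.3, informal). *For every $r\geq 3$ there are constants $k,d,\alpha,c,C$ such that, for every sufficiently large $\lambda\le\infty$, there is a family of $(k,d,\alpha,\lambda)$-MRFs with $n$ observed sites, of which only an $r$-set $S$ is dependent, satisfying the following.*

1. *The dynamics mix in time $C\log n$.*
2. *Exhaustive search finds $S$ with probability $1-1/n$ from a trajectory of length $C\log n$.*
3. *An algorithm that does so in time $R$, from a trajectory of length $T\le c\,e^{2\lambda}\log n$, solves $r$-sparse parity with noise in time $\widetilde O(\sqrt n\,(R+nT))$.*

SPN is conjectured to require time $n^{\Omega(r)}$. Under this conjecture, the case $\lambda=\infty$ rules out every running time $n^{O(1)}$ whose exponent is independent of the order and degree, however long the trajectory. At finite $\lambda$, such a running time requires $\Omega(e^{2\lambda})$ times more data than exhaustive search. The hardness persists for improper learning of the joint law of two snapshots of the observed spins, to constant total variation error (Corollary 5.4).

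Our last result is an information-theoretic limit, which already appears at order three and arbitrarily high temperature.

**Theorem 1.3** (Proposition 6.2, informal). *For every $\Delta$-regular graph $\mathsf H$ on the observed sites, there is an order-three MRF in which two observed sites share a hidden neighbor exactly when they are adjacent in $\mathsf H$. The law of the observed records is the same for all such $\mathsf H$.*

Theorem 1.2 has two limitations. First, $k$ and $d$ grow quickly with $r$, so the lower bound is $n^{\Omega(r)}$ and not $n^{\Omega(k)}$. Second, at a fixed finite width it does not exclude a fast algorithm that uses a trajectory longer than $c\,e^{2\lambda}\log n$.

### 1.2 Other Related Work

**Learning from Dynamics.** Bresler, Gamarnik, and Shah [BGS18] introduced the problem of learning Ising models from Glauber dynamics. Later work treats parameter recovery [GM24], observation of flips only [GMM25], and Gaussian models [SWMM26, TD26]. The lower bounds of [BGS18, SWMM26] are information-theoretic and concern fully observed systems. The result closest to Theorem 1.1 is in [GMM24, Section 4.5]. It shows, in an idealized sampling model, that a pair test needs two conditional samples rather than one. Theorem 1.1 concerns the actual dynamics and all statistics of up to $r-1$ sites.

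**Hardness with Hidden Variables.** For independent samples, hardness results for MRFs with hidden sites were proved by Bogdanov, Mossel, and Vadhan [BMV08] and by Bresler, Koehler, and Moitra [BKM19]. These place the hard problem in the equilibrium law. In our hard-constraint model, the equilibrium law of the observed spins is uniform. Mossel and Roch [MR05] encode noisy parity in a hidden Markov model that accumulates a parity over successive steps, a mechanism that is not reversible. Our hidden system is reversible, has bounded components, and relaxes in constant time.

**Techniques.** The law of a function of a Markov chain depends only on certain linear functionals of the hidden state. This goes back to Blackwell and Koopmans [BK57]; see [Kie89] for continuous time. The chain in Section 4.1 is modeled on the classical Dirichlet-to-Neumann operator of the ball. The spin encoding in Section 5.1 is the even-subgraph representation used in [JS93] and in worm algorithms [PS01]. The Boolean function in Section 6.2 is a standard perfect coloring of the hypercube; see [FDF07] for this notion.

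## 2 Technical Overview

**Memory That Can Be Read Only Once.** GMM motivate their test by the problem of learning a population of coin biases [TKV17]. One toss of each coin reveals only the mean bias, while two tosses reveal the second moment. Their test works because Glauber dynamics sometimes toss the same coin twice.

We build a hidden mechanism that never allows a second toss. Each observed site $a$ has a hidden number $y_a$ and a hidden *latch*. The latch draws a sign with bias proportional to $y_a$, and the same move resamples $y_a$. As a result, the observed process depends on the evolution of $y=(y_1,\dots,y_r)$ only through its action on multilinear functions.

**A Parity in the Decay Rates.** We then need a reversible chain for $y$ under which each monomial $y^U$ decays at rate $|U|$, as it would for independent coordinates, except that the full monomial decays at rate $r-\varepsilon$. For a generator $K$, the conditions in degrees one and two imply
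$$\sum_{y'}K(y,y')(y_1'-y_1)(y_2'-y_2)=0.$$
If the coordinates are Boolean, all nonzero terms have the same sign. No two coordinates can then jump together, and this forces $\varepsilon=0$.

We avoid the obstruction by letting one coordinate have magnitude two. A jump shrinks that coordinate, applies noise to all signs, and doubles a random coordinate. For a suitable noise law, the loss from the noise exactly cancels the gain from the doubling in every degree. All of these jumps have positive rate, which leaves room to perturb the top degree.

**Simulation Without Knowing the Parity.** The reduction must generate all $n$ trajectories without knowing which sites interact. We derive an explicit path density in which the interaction is a factor $\exp(\varepsilon|A_1\cap\dots\cap A_r|)$, where $A_a$ is a set of times attached to site $a$. The $p$-th term of the exponential series tests whether $p$ random times lie in every $A_a$. Each site can carry out its own part of this test, and one noisy parity sample multiplies the answers of exactly the sites in $S$.

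**From Reversible Chains to Glauber Dynamics.** Finally, we write the hidden chain as a walk on a multigraph and put a spin on each edge. A hard constraint makes spin flips coincide with steps of the walk. At finite width the constraint is violated at rate $O(e^{-2\lambda})$, which gives the threshold in Theorem 1.2.

## 3 Preliminaries

**Notation.** We write $y^U=\prod_{a\in U}y_a$ and $\sigma(u)=1/(1+e^{-u})$. For a set of times $A$, $|A|$ is its Lebesgue measure. Fix $r\ge3$, a bias $\rho\in(0,1)$, and a rational number
$$0<\varepsilon\le\min\{4^{-r},\rho/2\}.$$
All constants, including those in $O(\cdot)$, depend only on these choices. Real numbers, such as update times, are handled at unit cost.

### 3.1 Markov Random Fields and Glauber Dynamics

Two sites are neighbors if they occur in a common monomial of $\psi$. The *width* of a site $i$ is $\sum_{U\ni i}|\widehat\psi(U)|$. Following GMM, a $(k,d,\alpha,\lambda)$-MRF has order at most $k$, at most $d$ neighbors per site, and all widths at most $\lambda$. In addition, every neighboring pair lies in a maximal monomial whose coefficient has magnitude at least $\alpha$. When $\lambda=\infty$, we also allow hard constraints.

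At each ring of its clock, a site is resampled from its conditional law. A flip that changes $\psi$ by $u$ therefore occurs at rate $\sigma(u)$, and a flip that violates a hard constraint never occurs.

### 3.2 Sparse Parity with Noise

**Definition 3.1.** In *$r$-SPN*, one receives independent samples $z\in\{-1,1\}^n$ from
$$\mathcal D_S(z)=2^{-n}(1+\rho z^S),$$
where $|S|=r$, and must find $S$.

The usual labeled problem, with $r-1$ relevant variables and noise rate $(1-\rho)/2$, is the case where the label is one of the coordinates in $S$. The best known algorithms take time $n^{\Theta(r)}$ [Val15].

## 4 A Reversible Process with $(r-1)$-wise Independent Records

This section constructs a finite reversible chain with $m$ observed spins, for $m\in\{1,r\}$. We call it the *$m$-gadget*. Section 5 realizes it as Glauber dynamics.

### 4.1 The Core

**Lemma 4.1.** *For $m\in\{1,r\}$ there are a finite set $Z\subseteq[-2,2]^m$, a distribution $\pi$ on $Z$ proportional to positive integer weights $w$, and a $\pi$-reversible Markov generator $K$ with rational rates, such that*
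$$\mathbb E_\pi[y_a\mid y_{-a}]=0,\qquad \mathbb E_\pi[y_a^2\mid y_{-a}]=1\qquad(a\in[m]),\tag{1}$$
$$Ky^U=\big(-|U|+\varepsilon\,\mathbf 1\{|U|=r\}\big)\,y^U\qquad(U\subseteq[m]).\tag{2}$$
*Moreover, the moves of $K$ together with changes of a single coordinate connect $Z$.*

*Proof.* For $m=1$, take a uniform sign that flips at rate $1/2$.

For $m=r$, let $Z$ consist of the vectors with one coordinate in $\{-2,0,2\}$ and all others in $\{-1,1\}$. A point is *inner* if it has a zero coordinate, and *outer* otherwise. Give inner points weight $6$ and outer points weight $1$. If $y_{-a}$ is Boolean, then $y_a$ equals $-2,0,2$ with conditional probabilities $\frac18,\frac34,\frac18$. Otherwise $y_a$ is a uniform sign. This proves (1).

Write an outer point as $(v,j)$, meaning the vector $v\in\{-1,1\}^r$ with its $j$-th coordinate doubled. Define
$$H(v,v')=\int_0^1 r\theta^{r-1}\prod_{a=1}^r\frac{1+\theta v_av_a'}{2}\,d\theta .$$
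This matrix is symmetric, stochastic and rational. It satisfies
$$\sum_{v'}H(v,v')\,v'^U=\frac{r}{r+|U|}\,v^U,\qquad 2^rH(v,v')\ge\int_0^1r\theta^{r-1}(1-\theta)^r\,d\theta=\binom{2r}{r}^{-1}\ge4^{-r}.$$

The generator $K$ has two kinds of moves:

- every coordinate equal to $\pm1$ flips at rate $1/2$;
- an outer point $(v,j)$ jumps to each outer point $(v',j')$ at rate
$$\frac1r\Big(2H(v,v')+\varepsilon\,2^{-r}\,v^{[r]}\,v'^{[r]}\Big)>0.\tag{3}$$

These rates are symmetric and join points of equal weight, so $K$ is reversible. The outer points are all joined by (3), and each inner point differs from an outer point in one coordinate. This gives connectivity.

It remains to check (2). At an inner point, both sides vanish if $U$ contains the zero coordinate, and otherwise both equal $-|U|y^U$.

At an outer point $y=(v,j)$, the sign flips contribute $-|U\setminus\{j\}|\,y^U$. Doubling a uniformly random coordinate of $v'$ multiplies $v'^U$ by $1+|U|/r$ on average. The term $2H$ in (3) thus contributes
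$$2\left(\frac r{r+|U|}\Big(1+\frac{|U|}r\Big)v^U-y^U\right)=2(v^U-y^U)=-\mathbf 1\{j\in U\}\,y^U .$$
The last term of (3) has zero row sums. By orthogonality of characters, it contributes nothing unless $U=[r]$, in which case it contributes $2\varepsilon v^{[r]}=\varepsilon y^{[r]}$. The three contributions add up to (2). ∎

### 4.2 Latches and the Path Density

The hidden state of the $m$-gadget is $u=(y,\ell)$, where $y\in Z$ and $\ell\in\{0,\pm1,\pm2\}^m$ is the vector of latches. Define rates $q(u,u')$ by the following moves. Here $a\in[m]$, $s\in\{-1,1\}$, and $y'\in Z$ agrees with $y$ outside coordinate $a$.

- **Core.** The vector $y$ moves according to $K$.
- **Read.** The latch $\ell_a$ goes from $0$ to $s$, and $y$ goes to $y'$, at rate $(1+sy_a/4)\,\pi(y_a'\mid y_{-a})$.
- **Write.** The latch $\ell_a$ goes from $s$ to $0$, and $y$ goes to $y'$, at rate $(1+sy_a'/4)\,\pi(y_a'\mid y_{-a})$.
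- **Display.** The latch $\ell_a$ goes from $s$ to $2s$, or back, at rate $1$.

Reads and writes are in detailed balance with each other. Hence $q$ is reversible for the weights $w(y)$. It is also rational and irreducible.

Let $\phi(\pm2)=\pm1$ and $\phi(0)=\phi(\pm1)=0$. For a constant $J>0$, couple the hidden state to observed spins $x\in\{-1,1\}^m$ through
$$\Psi(x,u)=J\sum_{a=1}^m x_a\,\phi(\ell_a).$$
In the $m$-gadget, the move $u\to u'$ has rate
$$2q(u,u')\,\sigma\big(\Psi(x,u')-\Psi(x,u)\big).\tag{4}$$
This differs from $q(u,u')$ only for display moves. Each spin $x_a$ has a clock of rate $1/N$, and at each ring it is set to $+1$ with probability $\sigma(2J\phi(\ell_a))$. The constants $J$ and $N$ are chosen in Section 5.1.

The gadget is reversible with stationary law $\pi(y)\prod_a\varpi(x_a,\ell_a)$, where $\varpi(x,\ell)\propto e^{Jx\phi(\ell)}$. We always start it from this law.

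Let $\omega_a$ be the path of $(x_a,\ell_a)$ on $[0,T]$. Given the whole path of the gadget, the rings that do not change $x_a$ form a Poisson process of intensity $\sigma(2Jx_a\phi(\ell_a))/N$, independently for different $a$. The record of site $a$ is therefore obtained from $\omega_a$ using private randomness, and it suffices to study the paths $\omega_a$.

As a reference, consider the chain on one pair $(x,\ell)$ with the same spin and display moves, and with the transitions $0\to\pm1$ and $\pm1\to0$ each at rate $1$. Let $Q$ be its generator and $\nu$ its path law started from $\varpi$.

A *gap* of a path is an interval $I\subset(0,T)$ that begins when the latch enters $0$ and ends when it next leaves $0$. Let $\chi_I\in\{-1,1\}$ be the product of the latch values just before and just after $I$. For a set $\mathcal I$ of gaps, put
$$A(\mathcal I)=\bigcup_{I\in\mathcal I}I,\qquad W(\mathcal I)=\prod_{I\in\mathcal I}\frac{\chi_I\,e^{-|I|}}{16}.$$

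**Lemma 4.2.** *In the $m$-gadget, the density of $(\omega_1,\dots,\omega_m)$ with respect to $\nu^{\otimes m}$ is*
$$\sum_{\mathcal I_1,\dots,\mathcal I_m}\exp\Big(\varepsilon\,\mathbf 1\{m=r\}\,\Big|\bigcap_{a=1}^m A(\mathcal I_a)\Big|\Big)\prod_{a=1}^mW(\mathcal I_a),\tag{5}$$
*where $\mathcal I_a$ ranges over all sets of gaps of $\omega_a$.*

*Proof.* Let $R_a$ denote conditional expectation given $y_{-a}$. Decompose the generator into blocks indexed by $(x,\ell)$, each acting on functions of $y$.

By (1), the total rate of leaving $(x,\ell)$ does not depend on $y$, and it equals the corresponding rate under $\nu^{\otimes m}$. A diagonal block is therefore $K$ minus this scalar. An off-diagonal block is the reference rate times an operator $O$, where

- $Of=(1+sy_a/4)\,R_af$ for a read to $s$;
- $Of=R_a\big[(1+sy_a/4)f\big]$ for a write from $s$;
- $O$ is the identity for a spin flip or a display move.

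The density of a path with holding times $t_0,\dots,t_p$ is thus
$$\mathbb E_\pi\big[e^{t_0K}O_1e^{t_1K}\cdots O_pe^{t_pK}\,1\big].$$

Evaluate this expression from right to left, that is, backward in time. At every stage the function is a combination of monomials $y^U$ with $U\subseteq\{a:\ell_a=0\}$. Indeed, the three relevant operations act as follows.

- At a read of $a$, no monomial contains $y_a$. The operator multiplies by $1+sy_a/4$.
- At a write of $a$, (1) shows that the operator replaces $y_a$ by $s/4$.
- During a holding time $t$, (2) shows that $y^U$ is multiplied by $\exp(-t|U|+\varepsilon t\mathbf 1\{|U|=r\})$.

The final expectation removes every nonconstant monomial. A surviving term is specified by the gaps at whose right endpoints the summand $sy_a/4$ was chosen. Its value is the corresponding term of (5). ∎

### 4.3 Simulation from Noisy Parities

Let $\mathbb P_S$ be the law of $n$ paths generated by an $r$-gadget on $S$ and independent $1$-gadgets elsewhere. Let $\mathbb P_\emptyset$ be the law of $n$ independent $1$-gadgets.

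> **Algorithm 1.** *Input:* vectors $z^1,\dots,z^T\in\{-1,1\}^n$. *Output:* paths $\omega_1,\dots,\omega_n$ on $[0,T]$.
>
> 1. Independently for each $\tau\in[T]$, draw an integer that equals $p\ge1$ with probability $\varepsilon^p/(\rho\,p!)$ and equals $0$ otherwise. Let $P_\tau$ consist of that many independent uniform points of $(\tau-1,\tau)$. These sets are shared by all sites.
> 2. Each site $a$ independently runs the reference chain, with one change. At the end of a gap $I$, it chooses the new latch value as follows.
>    - For each $\tau$ such that $I$ meets $P_\tau$, choose a sign $\zeta_{I,\tau}$. If $I$ and the earlier gaps of this site cover $P_\tau$, choose it so that the product of the signs $\zeta_{\cdot,\tau}$ of this site equals $z_a^\tau$. Otherwise choose it uniformly.
>    - Let $\xi_I=\prod_\tau(1+\zeta_{I,\tau})$, with the product over those same $\tau$. Choose the new latch value so that $\chi_I$ has mean $\xi_Ie^{-|I|}/16$.

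Step 1 is well defined because $e^\varepsilon-1\le2\varepsilon\le\rho$. A gap $I$ meets at most $|I|+2$ of the unit intervals, so the mean in Step 2 lies between $0$ and $2^{|I|+2}e^{-|I|}/16\le1/4$. The expected running time is $O(nT)$.

**Proposition 4.3.** *If the inputs are independent samples from $\mathcal D_S$, the output of Algorithm 1 has law exactly $\mathbb P_S$. If they are independent and uniform, it has law exactly $\mathbb P_\emptyset$.*

*Proof.* Condition on the inputs and on the sets $P_\tau$, and fix a site $a$. Compare the algorithm with the process that assigns the signs $\zeta$ by the same rule but always leaves $0$ with a uniform sign. In that process the path has law $\nu$. The likelihood ratio of the algorithm with respect to it is
$$\prod_I\Big(1+\frac{\chi_Ie^{-|I|}}{16}\,\xi_I\Big)=\sum_{\mathcal I}W(\mathcal I)\prod_{I\in\mathcal I}\xi_I .$$

We average this ratio over the signs, given the path, in the comparison process. The signs for different $\tau$ are independent. For a fixed $\tau$ with $P_\tau\neq\emptyset$, they are uniform subject to having product $z_a^\tau$ if the gaps cover $P_\tau$, and unconstrained otherwise. So the only nonempty product of these signs that can have nonzero mean is the full product, in the covered case. It follows that
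$$\mathbb E\prod_{I\in\mathcal I:\ I\cap P_\tau\ne\emptyset}(1+\zeta_{I,\tau})=1+z_a^\tau\,b_\tau(\mathcal I),\qquad b_\tau(\mathcal I):=\mathbf 1\{\emptyset\ne P_\tau\subseteq A(\mathcal I)\}.$$
The sites are conditionally independent, so their joint conditional density is
$$\sum_{\mathcal I_1,\dots,\mathcal I_n}\ \prod_aW(\mathcal I_a)\ \prod_\tau\prod_a\big(1+z_a^\tau b_\tau(\mathcal I_a)\big).$$

If $z^\tau$ is uniform, the factor indexed by $\tau$ has mean $1$. Lemma 4.2 then identifies the law as $\mathbb P_\emptyset$.

If $z^\tau\sim\mathcal D_S$, that factor has mean $1+\rho\prod_{a\in S}b_\tau(\mathcal I_a)$. Put $A=\bigcap_{a\in S}A(\mathcal I_a)$ and $A_\tau=A\cap(\tau-1,\tau)$. Averaging over $P_\tau$ gives
$$1+\rho\sum_{p\ge1}\frac{\varepsilon^p}{\rho\,p!}\,|A_\tau|^p=e^{\varepsilon|A_\tau|}.$$
The product over $\tau$ is $e^{\varepsilon|A|}$. By Lemma 4.2, the resulting density is that of $\mathbb P_S$. ∎

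**Corollary 4.4.** *Any $r-1$ records of the $r$-gadget are independent, and each has the law of the record of a $1$-gadget.*

*Proof.* Run Algorithm 1 with $n=r$ and $S=[r]$. A set of $r-1$ sites uses only its own input coordinates, which are uniform under $\mathcal D_S$. Its paths therefore have the same law as under $\mathbb P_\emptyset$. This holds for every $T$. ∎

### 4.4 Dependence of All $r$ Records

The latches are hidden, so we must still show that the interaction reaches the observed spins. Let $Y_a(t)=x_a(0)x_a(t)$, and let $M(t)$ be its mean in the $1$-gadget.

**Lemma 4.5.** *In the $r$-gadget, $\mathbb E\prod_{a=1}^r\big(Y_a(t)-M(t)\big)\ne0$ for some $t>0$.*

*Proof.* Let $L_\varepsilon$ be the generator of the $r$-gadget, and let $L_0$ be obtained by setting $\varepsilon=0$ in (3). Both are reversible for the same stationary law. Each outer point has $\pi$-mass $1/(r2^{r+2})$, so (3) gives
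$$L_\varepsilon=L_0+\varepsilon\Pi,\qquad \Pi f=y^{[r]}\,\mathbb E_\pi\big[y^{[r]}f\big],$$
where the expectation is over $y$ only. By (1), $\Pi$ is an orthogonal projection.

Let $F=x^{[r]}$. Lemma 4.2 also applies with $\varepsilon=0$, and shows that the paths under $L_0$ are those of independent $1$-gadgets. By Corollary 4.4, the expectation in the statement therefore equals
$$\mathbb E\prod_aY_a(t)-M(t)^r=\langle F,e^{tL_\varepsilon}F\rangle-\langle F,e^{tL_0}F\rangle.$$

Suppose that this vanishes for every $t$. Taking Laplace transforms gives
$$\big\langle F,\big((s-L_\varepsilon)^{-1}-(s-L_0)^{-1}\big)F\big\rangle=0\qquad(s>0).$$
Since $0\prec s-L_\varepsilon\preceq s-L_0$, the difference of inverses is positive semidefinite, and so it annihilates $F$. Applying $s-L_\varepsilon$ shows that $\Pi(s-L_0)^{-1}F=0$ for every $s>0$. Hence $\Pi e^{tL_0}F=0$ for every $t$.

We now compute $e^{tL_0}F$. At $\varepsilon=0$, the core acts on multilinear functions as $-\sum_ay_a\partial_a$. Every other move changes a single triple $(x_a,\ell_a,y_a)$. Using (1) for the reads and writes, we obtain
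$$e^{tL_0}F=\prod_a\Big(g_t(x_a,\ell_a)+h_t(x_a)\,\mathbf 1\{\ell_a=0\}\,y_a\Big),$$
where $g_0(x,\ell)=x$, $h_0=0$, and
$$\dot g=Qg+\tfrac14\,\ell\,\mathbf 1\{|\ell|=1\}\,h,\qquad 
\dot h(x)=\frac{g(x,1)-g(x,-1)}4-3h(x)+\frac{h(-x)-h(x)}{2N}.$$

Thus $\Pi e^{tL_0}F=\prod_ah_t(x_a)\mathbf 1\{\ell_a=0\}y_a$, which forces $h_t\equiv0$. The equations then give $g_t=e^{tQ}x$ and $g_t(x,1)=g_t(x,-1)$ for all $t$. However,
$$Qx=\frac{\tanh(J)\,\phi-x}{N},\qquad Q\phi(x,\pm1)=\pm1+x\tanh(J/2).$$
The values of $Q^2x$ at $(x,1)$ and $(x,-1)$ therefore differ by $2\tanh(J)/N\neq0$. This is a contradiction. ∎

## 5 Hardness of Learning from Glauber Dynamics

### 5.1 Realizing the Gadgets as MRFs

For each $m\in\{1,r\}$, form a multigraph with $w(y)$ vertices for each hidden state $u=(y,\ell)$. For $u\neq u'$, join each copy of $u$ to each copy of $u'=(y',\ell')$ by
$$2N\,q(u,u')/w(y')$$
edges. This number is symmetric in $u$ and $u'$ by reversibility. Choose the integer $N$ so that all these numbers are integers, for both values of $m$. Both multigraphs are connected and have no loops. Let $B\ge r$ bound their numbers of vertices, and set $J=1/B$.

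Put a hidden spin $h_e$ on every edge. Fix a root vertex. Let $\varsigma_v=-1$ at the root and $\varsigma_v=1$ elsewhere, and define
$$p_v(h)=\frac12\Big(1-\varsigma_v\prod_{e\ni v}h_e\Big)\in\{0,1\}.$$
Call $v$ *marked* if $p_v(h)=1$. The number of marks is always odd, and flipping $h_e$ toggles the marks at both ends of $e$. Let $\Omega$ be the set of configurations $(x,h)$ with exactly one mark.

For $2\le\lambda<\infty$, the *$m$-component* is the MRF with Hamiltonian
$$\psi_\lambda(x,h)=\sum_vp_v(h)\big(\Psi(x,v)-(\lambda-1)\big),\tag{6}$$
where $\Psi(x,v)$ is evaluated at the hidden state of which $v$ is a copy. For $\lambda=\infty$, it is the limiting MRF. That is, it is constrained to $\Omega$ and has Hamiltonian $\Psi(x,v)$, where $v$ is the marked vertex.

**Lemma 5.1.** *There are constants $k,d,\alpha$ such that both components are $(k,d,\alpha,\lambda)$-MRFs for every $\lambda\geq2$, and their observed sites have width at most $1/2$. For $\lambda=\infty$, the Glauber dynamics are irreducible, and the observed records are those of the $m$-gadget run $N$ times faster.*

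*Proof.* The components have a bounded number of sites, which bounds $k$ and $d$. Distinct vertices have distinct sets of incident edges, since each multigraph is connected and has more than two vertices. The coefficient of the monomial $x_a$ vanishes, by the symmetry between $\ell_a=2$ and $\ell_a=-2$. The nonconstant monomials of (6) are therefore:

- $\prod_{e\ni v}h_e$, with coefficient $\pm(\lambda-1)/2$;
- $x_a\prod_{e\ni v}h_e$, with coefficient $\pm J/2$, whenever $|\ell_a|=2$ at $v$.

So we may take $\alpha=J/2$. An observed site has width at most $BJ/2=1/2$. A hidden site has width at most $\lambda-1+rJ\le\lambda$.

Now let $\lambda=\infty$. The allowed hidden flips are exactly those of the edges at the marked vertex, and each moves the mark across its edge. From a copy of $u$, there are $2Nq(u,u')$ edges to copies of $u'$. Their total flip rate is $N$ times (4). The observed spins have the conditional laws of the gadget and unit-rate clocks. Hence $(x,u)$ evolves as the gadget run $N$ times faster.

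Finally, consider two configurations in $\Omega$. The edges on which they differ form, modulo two, a path between their marks together with some cycles. By connectivity, some walk between the marks traverses exactly these edges an odd number of times. This proves irreducibility. ∎

Together with Corollary 4.4 and Lemma 4.5, this proves Theorem 1.1.

### 5.2 Finite Width

**Lemma 5.2.** *There are constants $c_0,C_1>0$ such that the following hold for both components and all $\lambda\in[2,\infty]$.*

1. *There is a configuration that the dynamics occupy at time $1$ with probability at least $c_0$, from every starting state.*
2. *Let $\eta=C_1e^{-2\lambda}$. The stationary trajectory on $[0,T]$ can be sampled, in expected time $O(T+1)$, by a procedure that begins by declaring the run **clean** with probability $\gamma=e^{-\eta(T+1)}$. Given that the run is clean, the trajectory has the stationary law for $\lambda=\infty$.*

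*Proof.* Flipping an edge at a marked vertex either moves a mark or removes two marks. Since $|\Psi|\le1$, every such flip has rate at least $\sigma(-2)$. So does every flip of an observed spin. By moving marks toward one another, these flips lead from any configuration into $\Omega$. By Lemma 5.1, they then lead to any fixed configuration of $\Omega$. The path has bounded length, and the total jump rate is at most the number of sites. This proves the first claim, uniformly in $\lambda$.

The second claim is trivial for $\lambda=\infty$, so let $\lambda$ be finite. Write $\mu_\lambda$ for the Gibbs measure of the component. A configuration outside $\Omega$ has at least three marks. For a large enough constant $C_1$, it follows that $\mu_\lambda(\Omega^c)\le\eta\,\mu_\lambda(\Omega)$, and that the total rate of leaving $\Omega$ from any of its states is at most $\eta$. Also $\mu_\lambda(\cdot\mid\Omega)=\mu_\infty$, so $\mu_\lambda\ge e^{-\eta}\mu_\infty$ pointwise.

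Toss a coin that shows heads with probability $e^{-\eta}$. On heads, start from $\mu_\infty$. On tails, start from the normalization of $\mu_\lambda-e^{-\eta}\mu_\infty$. Generate the flips that leave $\Omega$ by thinning an independent Poisson process of rate $\eta$, drawn in advance, and generate all other moves directly.

Declare the run clean if the coin shows heads and the Poisson process has no point in $[0,T]$. Rates within $\Omega$ do not depend on $\lambda$, so a clean run has the required law. ∎

### 5.3 Final Reduction and Guarantees

For an $r$-set $S\subseteq[n]$, let $\mu_{S,\lambda}$ be the product of an $r$-component on $S$ and a $1$-component on each other observed site.

**Theorem 5.3.** *There are constants $k,d,\alpha,c,C,\lambda_0>0$ such that the following hold for all $\lambda\in[\lambda_0,\infty]$, $n\ge r$, and $\delta\in(0,1/4]$.*

1. *Each $\mu_{S,\lambda}$ is a $(k,d,\alpha,\lambda)$-MRF with at most $Cn$ hidden sites. Its Glauber dynamics have mixing time at most $C\log n$.*
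2. *The set $S$ can be found with probability $1-\delta$ from the observed records on $[0,C\log(n/\delta)]$.*
3. *Suppose that an algorithm runs in time $R$ and, for every $S$, finds $S$ with probability $1-\delta$ from the observed records on $[0,T]$, where*
$$1\le T\le c\,e^{2\lambda}\log(1/\delta).$$
*Then $r$-SPN can be solved with probability $9/10$ in expected time $O\big(\delta^{-1/2}(R+nT+n\log n)\big)$.*

Taking $\delta=1/n$ gives Theorem 1.2. For $\lambda=\infty$, one may take $\delta=1/4$ with no upper bound on $T$.

*Proof.* **Part 1.** The parameters are given by Lemma 5.1. By Lemma 5.2, each component is within total variation distance $(1-c_0)^{\lfloor t\rfloor}$ of equilibrium at time $t$. There are at most $n$ components, and they evolve independently.

**Part 2.** Let $t_0$ be the time from Lemma 4.5, divided by $N$. Let $M_0$ be the mean of $x(0)x(t_0)$ in the $1$-component at $\lambda=\infty$. For an $r$-set $U$, define
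$$\Theta_U(t)=\prod_{a\in U}\big(x_a(t)\,x_a(t+t_0)-M_0\big).$$
At $\lambda=\infty$, its mean is a constant $\theta_0\ne0$ if $U=S$. Every other $U$ contains a site outside $S$, and the mean is then $0$.

The statistic is bounded by $2^r$ and involves at most $r$ components. By the second claim of Lemma 5.2, we can choose $\lambda_0$ so that its mean changes by at most $|\theta_0|/8$ for all $\lambda\ge\lambda_0$.

Evaluate the statistic on successive windows separated by a sufficiently large constant. By the first claim of Lemma 5.2, its conditional mean given the earlier windows is within $|\theta_0|/8$ of its stationary mean. Now apply the Azuma–Hoeffding inequality and a union bound over $U$. After $O(\log(n/\delta))$ windows, with probability $1-\delta$, every empirical average is within $3|\theta_0|/8$ of the corresponding mean at $\lambda=\infty$. The average of largest magnitude then belongs to $S$.

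**Part 3.** Set $c=1/(4rC_1)$. Then $\eta(T+1)\le\frac1{2r}\log(1/\delta)$, so $\gamma^r\ge\sqrt\delta$. Given samples from $\mathcal D_S$, perform the following trial.

1. Run Algorithm 1 on $\lceil NT\rceil$ fresh samples. Add the rings that do not change a spin, speed up time by $N$, and keep the observed records on $[0,T]$.
2. Independently for each site, start the procedure of Lemma 5.2 for a $1$-component. If the run is clean, keep the record from Step 1. Otherwise, complete the run and use its record instead.
3. Run the learning algorithm on these records for at most $R$ steps.

By Proposition 4.3 and Lemma 5.1, Step 1 produces exactly the records of $\mu_{S,\infty}$. With probability $\gamma^r$, all sites of $S$ are clean in Step 2. Condition on this event. The records on $S$ then have the law of the $r$-component at width $\infty$. The other records are independent of them and of each other, and have the law of the $1$-component at width $\lambda$.

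This is also the law of the records of $\mu_{S,\lambda}$, conditioned on its $r$-component being clean. That event has probability $\gamma$, so the learner fails on this law with probability at most $\delta/\gamma\le\sqrt\delta\le1/2$. A trial therefore outputs $S$ with probability at least $\sqrt\delta/2$.

After $\lceil6/\sqrt\delta\rceil$ independent trials, $S$ is among the outputs with probability at least $1-e^{-3}$. Draw $O(\log n)$ further samples, and return the candidate $r$-set $U$ with the largest empirical mean of $z^U$. The true mean is $\rho$ for $S$ and $0$ for every other $r$-set. By Hoeffding's inequality and a union bound, this last step errs with probability at most $1/100$. ∎

**Remark.** At $\lambda=\infty$, the same reduction maps uniform samples to $n$ independent $1$-components. Deciding whether the observed records are mutually independent is therefore as hard as distinguishing $\mathcal D_S$ from the uniform distribution.

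### 5.4 Improper Learning

The hardness does not come from asking the learner to output a graph. Let $p$ be the joint law of the observed spins of $\mu_{S,\lambda}$ at times $0$ and $t_0$.

**Corollary 5.4.** *There is a constant $\kappa>0$ such that the following holds, after increasing $\lambda_0$ if necessary. Suppose that an algorithm runs in time $R\geq n$ and, with probability $1-\delta/2$, outputs a probability mass function $\widehat p$ that can be evaluated in time $R$ and satisfies $d_{\mathrm{TV}}(\widehat p,p)\le\kappa/16$. Then $S$ can be found from the same records, with probability $1-\delta$, in time $O(nR\log(n/\delta))$. In particular, part 3 of Theorem 5.3 applies.*

*Proof.* Let $p_1$ be the two-snapshot law of a $1$-component, and let $g=p/p_1^{\otimes n}$. Draw $X\sim p_1^{\otimes n}$, and obtain $X^{(i)}$ by resampling site $i$. For a function $f$, put
$$D_i(f)=\mathbb E\,|f(X)-f(X^{(i)})|.$$
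Clearly $D_i(g)=0$ for $i\notin S$.

At $\lambda=\infty$, the function $g$ depends on every $i\in S$. Otherwise it would equal the marginal density of $S\setminus\{i\}$, which is $1$ by Corollary 4.4, contradicting Lemma 4.5. At $\lambda=\infty$ the law $p_1$ has full support, and the component laws converge as $\lambda\to\infty$ by Lemma 5.2. Hence there are constants $\kappa,C_2>0$ such that $g\le C_2$ and $D_i(g)\ge\kappa$ for all $i\in S$ and all large $\lambda$.

Let $\widehat g=\min\{\widehat p/p_1^{\otimes n},C_2\}$. Then $\mathbb E|\widehat g-g|\le\kappa/8$, and so $|D_i(\widehat g)-D_i(g)|\le\kappa/4$. With $O(\log(n/\delta))$ evaluations per site, we can estimate every $D_i(\widehat g)$ to within $\kappa/8$, with probability $1-\delta/2$. The estimates above $\kappa/2$ are exactly those of the sites in $S$. ∎

## 6 What the Observed Records Determine

### 6.1 A Parity Cannot Be Hidden in One Snapshot

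The next proposition explains why Theorem 1.1 needs hidden sites, and why its dependence must involve more than one time.

**Proposition 6.1.** *Consider stationary, irreducible Glauber dynamics of any finite MRF, possibly with hard constraints. If the observed records are pairwise independent, then the observed spins at a single time are mutually independent. In particular, if no site is hidden, the records are mutually independent.*

*Proof.* Let $E_j$ be conditional expectation given all spins other than $j$, so that the generator is $L=\sum_j(E_j-I)$. Fix an observed site $i$, and put $F_t=e^{tL}x_i$.

Let $j\ne i$ be observed. As $s\to0$, the mean of $x_i(0)x_i(2t+s)$ tends to $\langle F_t,F_t\rangle$, by reversibility. Conditioned on a ring of $j$ in $[t,t+s]$, the mean tends to $\langle F_t,E_jF_t\rangle$. Pairwise independence makes these limits equal. Since $E_j$ is an orthogonal projection, $E_jF_t=F_t$.

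Now let $G$ be a function of the observed spins other than $i$. For every site $j$, either $E_jF_t=F_t$ or $E_jG=G$. Hence $\langle LF_t,G\rangle=0$, and $\langle F_t,G\rangle$ does not depend on $t$. Comparing $t=0$ with $t\to\infty$ gives $\mathbb E[x_iG]=\mathbb E[x_i]\,\mathbb E[G]$. Each observed spin is thus independent of all the others jointly.

If no site is hidden, then $\mu$ is a product measure, and its sites evolve independently. ∎

### 6.2 Non-identifiability at Order Three

**Proposition 6.2.** *Let $J>0$ and $\Delta\geq1$. For every $\Delta$-regular graph $\mathsf H$ on $[n]$, there is a $(3,4\Delta,J/2,2J\Delta)$-MRF in which two observed sites share a hidden neighbor if and only if they are adjacent in $\mathsf H$. Its observed records are independent, and their law depends only on $J$ and $\Delta$.*

*Proof.* On four spins $a,b,c,d$, define
$$f=\tfrac12(ac+ad+bc-bd),\qquad f'=abcd\cdot f=\tfrac12(bd+bc+ad-ac).$$
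We can write
$$f=\tfrac12\big(a(c+d)+b(c-d)\big)=\tfrac12\big(c(a+b)+d(a-b)\big).$$
So $f$ takes values in $\{-1,1\}$. At every point, its sign is changed by flipping exactly one of $a,b$ and by flipping exactly one of $c,d$. Every flip changes $ff'=abcd$. Thus two of the four flips change only $f$, and the other two change only $f'$.

Give each edge $e=\{i<j\}$ of $\mathsf H$ its own four hidden spins, and set
$$\psi=J\sum_{e=\{i<j\}}(x_if_e+x_jf_e').$$
The parameters and the claim about shared neighbors can be read from this formula.

Under Glauber dynamics, the variables $(x,f,f')$ form a Markov chain. The variable $f_e$ flips at rate $2\sigma(-2Jx_if_e)$, and $f_e'$ flips at rate $2\sigma(-2Jx_jf_e')$. They never flip together. The conditional law of $x_i$ depends only on the $\Delta$ variables that multiply it in $\psi$. The chain is therefore a product of $n$ copies of one irreducible chain, which depends only on $J$ and $\Delta$. ∎

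## 7 Conclusion

In a fully observed system, Glauber dynamics expose every interaction to a pair of sites. With hidden sites, they still expose direct edges, and they cannot conceal a dependent equilibrium law from all pairs. They do not expose every dependence among the observed trajectories, and finding such a dependence can be as hard as sparse parity with noise.

The main remaining question is whether Theorem 1.1 can hold exactly at finite width. That is, can the Glauber dynamics of a strictly positive MRF have observed records that are pairwise independent but not mutually independent? It would also be interesting to realize the construction with order $O(r)$, which would give a lower bound of $n^{\Omega(k)}$.
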